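# The Memory Cost of Linear Speedup in Byzantine Fault-Tolerant Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fault-free distributed learning, $n$ agents reduce the squared error of stochastic gradient descent $n$-fold, while the system stores little more than the $d$ model parameters. When some agents are Byzantine, the standard remedies, exponential averaging and large batches, store $d$ numbers for every agent. We show that this cost cannot be avoided if the $n$-fold speedup is to be kept. Suppose that a fixed fraction of the agents is faulty and omniscient, and that the server and the agents together retain $S$ bits between iterations. For smooth strongly convex problems, and any number of iterations $T$ above a fixed polynomial in $nd$, the optimal squared error is
$$\frac1T\Big(\sigma_{\rm op}^2+\frac{\sigma^2}{n}+\frac{\sigma^2 d}{S}\Big)$$
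up to logarithmic factors and the curvature constants. Here $\sigma^2$ and $\sigma_{\rm op}^2$ bound the trace and the norm of the gradient covariance. Thus, the speedup is at most about the number of $d$-dimensional vectors that the system remembers. The lower bound holds for i.i.d. data, a fixed set of faulty agents, full participation, and unlimited computation and communication.

## I. Introduction

Gupta, Liu and Vaidya [1] protect the distributed stochastic gradient descent (D-SGD) method with a gradient-filter called comparative gradient elimination (CGE). The filter examines one number per agent, the norm of its gradient, and remembers nothing. Its guarantee is convergence to a neighborhood of the optimum. To improve the accuracy, [1] experiments with larger batches and with an exponential average of each agent's gradients. Either remedy requires a $d$-dimensional running sum per agent, so the memory of the system grows from $d$ to $nd$ numbers.

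It was later shown that some use of history is necessary for exact convergence [2], and per-agent sums or averages are now a standard component of fault-tolerant methods [2]–[5]. This paper determines how much history is needed. In particular, we ask whether a few numbers per agent, such as past norms or reputation scores, can do the work of a full vector.

**Fault-tolerance in distributed learning:** There are $n$ agents, of which at most $f$ are Byzantine, where $1\le f<n/2$. Let $\delta=f/n$. In each of $T$ iterations, every non-faulty agent draws one fresh data point from a common distribution $\mathcal D$. The goal is an estimate $\widehat w$ of the minimizer $w^*\in\mathbb R^d$ of
$$Q(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z).$$
The stochastic gradients $\nabla\ell(w,z)$ are unbiased, and we make two assumptions.

**Assumption 1 (Bounded variance).** For every $w$, the covariance matrix of $\nabla\ell(w,z)$ has trace at most $\sigma^2$ and operator norm at most $\sigma_{\rm op}^2$. Without loss of generality, $\sigma^2/d\le\sigma_{\rm op}^2\le\sigma^2$.

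**Assumption 2 (Curvature).** $Q$ is $\lambda$-strongly convex and $\nabla Q$ is $\mu$-Lipschitz.

**System architecture:** Within an iteration, a trusted server and the agents may compute and communicate without restriction. An *$S$-bit algorithm* then erases everything except a string $M^t\in\{0,1\}^S$, which is the combined content of the memories of the server and all the agents. A batch accumulated over several iterations therefore counts as memory.

**Faults:** The faulty set is fixed before the execution begins. Faulty agents are omniscient and computationally unbounded. Before acting, they see the state, the current data points of the other agents, and any random coins of the current iteration. They do not see future data or future coins.

### A. Summary of our contributions

> **Theorem (Informal).** Fix $\delta\in(0,1/2)$, $\lambda$ and $\mu$. If $T$ exceeds a fixed polynomial in $nd$, then up to logarithmic factors the smallest squared error that an $S$-bit algorithm can guarantee is
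> $$\frac1T\Big(\sigma_{\rm op}^2+\frac{\sigma^2}{\min\{n,\ S/d\}}\Big).$$

- **A lower bound for all algorithms:** Our main result is Theorem 1. For isotropic noise and $n\le d$, the fault-free rate $\sigma^2/(nT)$ can be approached within logarithmic factors only if $S=\widetilde\Omega(nd)$. This is the memory used by exponential averaging. An algorithm that keeps a few global vectors and a few scores per agent is at most polylogarithmically better than one non-faulty agent learning alone.

- **An attack that conceals the attackers:** A server that identifies the faulty agents can store their names in $n$ bits and average the rest. A successful attack must therefore suppress the signal while revealing almost nothing about who is faulty. Lemma 1 shows that both are possible against any $S$-bit summary of an iteration.

- **A matching algorithm:** Theorem 2 attains the bound by tracking a random committee of about $S/d$ agents. In particular, $\widetilde O(d)$ bits already suffice for convergence to $w^*$. The remaining memory pays for the speedup.

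### B. Comparisons with Related Work

- **Necessity of history:** The closest result is that of Karimireddy, He and Jaggi [2]. They prove an error floor for algorithms that are invariant under relabeling the agents in each iteration. Their bound ceases to apply once an algorithm follows even one agent over time. Theorem 1 makes no invariance assumption. To our knowledge, it is the first superlinear memory lower bound for learning with a fixed set of Byzantine agents.

- **Statistical rates:** The lower bounds in [3], [6], [7] do not involve memory. Zhu et al. [7] show that spectral filters nearly attain the rate $\sigma_{\rm op}^2(\delta+d/n)/T$ when each agent holds $T$ data points. The first two terms in Theorem 1 are of this known kind. The memory term is new.

- **Streaming:** Diakonikolas et al. [8] estimate a mean robustly in nearly linear memory, with outliers drawn i.i.d. from a fixed distribution. Ajtai et al. [9] prove space lower bounds against an adversary that sees the algorithm's state and chooses the entire stream. Our adversary sees the state, but controls only a fixed minority of labeled sources.

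- **Techniques:** That $S$ bits carry $O(S)$ Fisher information about a sub-Gaussian vector is the basis of fault-free lower bounds such as [10]; see [11] for memory. This fact alone is insufficient here, since the sum of the $n$ data points retains all the information about their mean in $O(d\log n)$ bits. The part of a summary that a coalition cannot influence is an approximate form of Gács–Körner common information [12]. Lemma 2 is an entropy analogue of the sampling lemmas in [13], [14]. The filter in our algorithm is the smallest-maximum-eigenvalue rule of [15].

## II. Proposed Attack

Consider the loss $\ell(w,z)=\frac12\|w-z\|^2$. Let $\mathcal D_\theta$ be the distribution on $\{\pm1\}^d$ with independent coordinates and mean $\theta$, so that $w^*=\theta$. Our faulty agents forge their data points and otherwise follow the algorithm. Given the past and the coins, the next state is then $F_t(x_1,\dots,x_n)$ for some function $F_t$ of the $n$ current data points.

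Suppose, for example, that $F_t$ records the sum of all the data points and the individual points of $k$ agents. The faulty agents among these $k$ should behave honestly, and the other faulty agents should cancel the contribution to the sum's mean of all agents outside these $k$. The state then holds the information of only $k$ agents, and does not expose the faulty set. We need such a strategy for an arbitrary function.

**Notation:** Let $X=(X_1,\dots,X_n)$ be uniform on $\Omega=(\{\pm1\}^d)^n$, and let $Z=\sum_iX_i$. For $\phi,\phi':\Omega\to\mathbb R^d$, let $\langle\phi,\phi'\rangle=\mathbb E[\phi(X)\cdot\phi'(X)]$, with norm $\|\phi\|_2$. Let $\|\phi\|_\infty$ be the largest absolute value of any coordinate of $\phi$ on $\Omega$. Define
$$P=10nd,\qquad L=\lceil6\log_2P\rceil,\qquad q=\lfloor f/L\rfloor,\qquad K=\min\Big\{nd,\ \frac{48L^4S}{\delta^2}\Big\}.\tag{1}$$

Let $\beta=(\beta_1,\dots,\beta_L)$ consist of $L$ *blocks*, each a list of $q$ elements of $[n]$, with all entries independent and uniform. Let $B(\beta)$ be the set of entries, so $|B(\beta)|\le f$. The operator $A_\beta$ averages a function over the variables $x_i$, $i\in B(\beta)$.

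**Lemma 1.** *Let $S\ge d$, let $F:\Omega\to\{0,1\}^S$ be arbitrary, and let $\Pi=\mathbb E[\,\cdot\mid F(X)]$. There exist $s:\Omega\to\mathbb R^d$ and, for each $\beta$, a function $u_\beta:\Omega\to\mathbb R^d$ such that:*

*(a) $s$ is a function of $F$, $\mathbb E s=0$, and $\|s\|_2^2\le K$;*

*(b) $A_\beta u_\beta=0$;*

*(c) $\mathbb E_\beta\|\Pi(Z+u_\beta)-s\|_2^2\le1/P$;*

*(d) $\|s\|_\infty$ and $\|u_\beta\|_\infty$ are at most $P^{74}/2$.*

The essential point is that $s$ does not depend on $\beta$. We fix one choice of $s$ and $(u_\beta)$ for each $F$.

> **Algorithm 1: The attack.** Before the execution, draw $\beta$ and corrupt $B=B(\beta)$. In iteration $t$:
>
> **Step S1:** Compute the function $u_\beta$ that Lemma 1 assigns to $F_t$.
>
> **Step S2:** Observe the data points $x_i$, $i\notin B$. Draw forged points $(x_i)_{i\in B}$ whose density with respect to the uniform distribution is
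> $$1+\theta\cdot\Big(\sum_{i\in B}x_i+u_\beta(x)\Big).\tag{2}$$
> Follow the learning algorithm on the forged points.

By (b) and (d), expression (2) is a probability density when $\theta$ is small. To first order in $\theta$, the next state has density $1+\theta\cdot\Pi(Z+u_\beta)$. By (c), this is nearly the same for all faulty sets. By (a), it carries little information about $\theta$.

### A. Lower-Bound Property

**Theorem 1.** *Let $S\ge d$ and $T\ge(10nd)^{300}$. For every $S$-bit algorithm, there exist a problem satisfying Assumptions 1 and 2 with $\lambda=\mu=1$ and $\|w^*\|\le\sigma$, and a strategy for at most $f$ faulty agents, such that with probability at least $1/3$,*
$$\|\widehat w-w^*\|^2\ \ge\ \frac1{9000\,T}\max\Big\{\delta\sigma_{\rm op}^2,\ \ \frac{\sigma^2}{n},\ \ \frac{\delta^2\sigma^2d}{48L^4S}\Big\}.\tag{3}$$
*This holds even if the algorithm may consult all its earlier states and coins at no cost.*

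By (3), a guarantee of $O(\sigma^2/(nT))$ requires
$$S=\Omega\big(\delta^2nd/\log^4(nd)\big).$$
The last sentence of the theorem also gives a communication bound. If stateless agents report through a stateless aggregator, then the aggregator must forward this many bits per iteration, however much memory the server has. The proof is in Section V.

## III. Matching Algorithm

Suppose that $\|w^*\|\le R$. Let $\kappa=\mu/\lambda$ and $\alpha=(1/2-\delta)/3$, and define
$$V=2ndT(\kappa+\mu R/\sigma),\qquad b=\lceil\ln V\rceil,\qquad E=\lceil\kappa b\rceil,\qquad k=\lfloor T/E\rfloor .$$
Here and in Section VI, $C$ denotes sufficiently large constants that depend only on $\delta$.

> **Algorithm 2: D-SGD with a tracked committee.** The server sets $w=0$ and draws a uniformly random committee of $m$ agents. It runs $E$ epochs of $k$ iterations each, and outputs $w$. In each epoch:
>
> **Step S1:** In every iteration, each member sends a stochastic gradient at $w$. The server rounds its coordinates to multiples of $\sigma/V$ and adds it to a running sum for that member. Let $h_i$ be the resulting average for member $i$ over the epoch.
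>
> **Step S2 (gradient-filter):** For a set $G$ of members, let $\bar h_G$ be the mean of $(h_i)_{i\in G}$. Among all $G$ of size $\lceil(1/2+\alpha)m\rceil$, choose one that minimizes the operator norm of $\sum_{i\in G}(h_i-\bar h_G)(h_i-\bar h_G)^\top$. Replace $w$ by $w-\bar h_G/\mu$, rounded to multiples of $\sigma/(\mu V)$.

**Complexity:** The agents store nothing. The server stores the committee and $(m+1)d$ integers, each truncated at magnitude $CV^4$. Hence $S\le Cmdb$. Step S2 is an exhaustive search, chosen for the brevity of its analysis.

### A. Fault-Tolerance Property

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $T\ge E$, and $C\ln(2E)\le m\le n$. Against any strategy of the faulty agents, with probability at least $9/10$,*
$$\|\widehat w-w^*\|^2\le\frac{C\kappa b^2}{\lambda^2T}\Big(\sigma_{\rm op}^2+\frac{\sigma^2}{m}\Big).\tag{4}$$

Take $m=\min\{n,\lfloor S/(Cdb)\rfloor\}$. Whenever this committee meets the logarithmic size requirement, (4) matches (3) up to logarithmic factors, for fixed $\delta$, $\lambda$ and $\mu$.

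## IV. Summary

Against a constant fraction of omniscient Byzantine agents, the speedup of distributed learning is limited by the number of vectors that the system remembers. No method that attains linear speedup can use substantially less memory than per-agent exponential averaging.

The result has three limitations. The polynomial threshold on $T$ is large, and we have not optimized its exponent. We do not show that the factor $\delta^2$ is optimal when $f=o(n)$. Finally, the lower bound does not cover algorithms that hide their coins or their state, or that rely on the faulty agents being computationally bounded.

## V. Appendix: Proof of Theorem 1

If $K=nd$, then Lemma 1 holds with $s=\Pi Z$ and $u_\beta=0$. In Subsections A and B we therefore assume that $K=48L^4S/\delta^2<nd$. As $S\ge d$, this implies $S\le nd$ and $f\ge L$. Hence
$$q\ge1,\qquad n/q\le2L/\delta,\qquad P^6\le2^L\le2P^6.\tag{5}$$

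We prove Lemma 1 by duality. The obstacles to an attack by $B(\beta)$ are the functions of $F$ that $B(\beta)$ can hardly influence. Lemmas 2–4 show that these functions are nearly determined by one summary, to which each agent contributes little entropy on average. Lemma 5 combines this with the fact that their average over $\beta$ has low degree.

### A. Useful Observations and Lemmas

Entropies $H$ are in nats, and are taken over $X$ with all other randomness held fixed. Every tuple of functions of $F$ has entropy at most $S$. By the chain rule, any finite family $(W_e)$ of functions of $F$ satisfies
$$\sum_eH\big(W_e\mid(W_{e'})_{e'\ne e}\big)\le S.\tag{6}$$

Let $X_{-i}$ denote $X$ with $X_i$ omitted, and define
$$\psi(W)=\sum_{i=1}^nH(W\mid X_{-i}).$$
Note that $\psi(W,W')\le\psi(W)+\psi(W')$. For a list $c$ of agents, let $\psi^*(c)$ be the maximum of $\psi(W)$ over functions $W$ of $F$ such that
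$$H(W\mid X_{-j})\le q^{-2}\quad\text{for every entry $j$ of $c$.}$$
The maximum exists, because constant functions qualify and $F$ has finitely many coarsenings.

**Lemma 2.** *If $c$ is uniform on $[n]^q$, then $\mathbb E\,\psi^*(c)\le2nS/q$.*

*Proof.* For $0\le t<q$, let $W_t$ attain $\psi^*(c_1,\dots,c_t)$, chosen as a function of this prefix alone. Removing constraints cannot decrease the maximum, so $\psi(W_t)\ge\psi^*(c)$.

Let $W_{>t}=(W_{t+1},\dots,W_{q-1})$. Each of its components satisfies the constraint for $j=c_{t+1}$. Therefore
$$H(W_t\mid X_{-c_{t+1}})\le H(W_t\mid W_{>t})+H(W_{>t}\mid X_{-c_{t+1}})\le H(W_t\mid W_{>t})+1/q.$$
By the chain rule, the right-hand sides sum to at most $S+1$. Since $c_{t+1}$ is uniform and independent of the prefix, the left-hand side has expectation $\mathbb E\psi(W_t)/n$. Thus $(q/n)\,\mathbb E\psi^*(c)\le S+1\le2S$. ∎

Call a family $(\phi_\beta)$ of $\mathbb R^d$-valued functions of $F$ *admissible* if, for every $\beta$,
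$$\|\phi_\beta\|_2^2\le P,\qquad\|\phi_\beta-A_\beta\phi_\beta\|_2\le P^{-33}.\tag{7}$$
Fix an admissible family for the next three lemmas.

**Lemma 3.** *For each $\beta$ there is a function $U_\beta$ of $F$ such that $\|U_\beta-\phi_\beta\|_\infty\le P^{-2}$ and $H(U_\beta\mid X_{-j})\le P^{-14}$ for all $j\in B(\beta)$.*

*Proof.* Write $B=B(\beta)$, and obtain $X'$ from $X$ by resampling the variables in $B$. Then
$$\mathbb E\|\phi_\beta(X)-\phi_\beta(X')\|^2=2\|\phi_\beta-A_\beta\phi_\beta\|_2^2\le2P^{-66}.$$
Round each coordinate of $\phi_\beta$ down to a randomly shifted grid of spacing $P^{-2}$. Two vectors are rounded differently with probability at most $P^2$ times their $\ell_1$ distance. Hence some shift gives a function $U_\beta$ with
$$p:=\Pr\big(U_\beta(X)\ne U_\beta(X')\big)\le\sqrt{2d}\,P^{-31}\le P^{-30}.$$

Given $(X_i)_{i\notin B}$, the variables $U_\beta(X)$ and $U_\beta(X')$ are independent. The binary entropy of $p$ is at most $2\sqrt p$, and $U_\beta$ takes at most $2^S$ values. By Fano's inequality, for $j\in B$,
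$$H(U_\beta\mid X_{-j})\le H\big(U_\beta\mid(X_i)_{i\notin B}\big)\le H\big(U_\beta(X)\mid U_\beta(X')\big)\le2\sqrt p+pS\le P^{-14}.\qquad∎$$

**Lemma 4.** *There is a single function $N$ of $F$ such that*
$$\psi(N)\le12L^2S/\delta,\qquad\mathbb E_\beta H(U_\beta\mid N)\le6S\,2^{-L}.\tag{8}$$

*Proof.* We choose $N$ at random, independently of $\beta$. Let $\beta'$ be an independent copy of $\beta$. For each $l\in[L]$, draw indices $\omega^{l,1},\dots,\omega^{l,4^L}$ whose $l$-th block equals $\beta'_l$ and whose other blocks are fresh and uniform. Define
$$N_l=(U_{\omega^{l,j}})_{j\le4^L},\qquad N=(N_1,\dots,N_L).$$

For every entry $i$ of $\beta'_l$, Lemma 3 and (5) give
$$H(N_l\mid X_{-i})\le4^LP^{-14}\le4P^{-2}\le q^{-2}.$$
Thus $\psi(N_l)\le\psi^*(\beta'_l)$. By Lemma 2 and (5),
$$\mathbb E\,\psi(N)\le2LnS/q\le4L^2S/\delta.\tag{9}$$

For $e\in\{0,1\}^L$, let $\beta^e$ take its $l$-th block from $\beta'$ if $e_l=1$, and from $\beta$ otherwise. Exchanging $\beta_l$ and $\beta'_l$ preserves their joint distribution. So, when (6) is applied to the family $(U_{\beta^e})$, all $2^L$ terms have the same expectation. Hence
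$$\mathbb E\,H\big(U_\beta\mid(U_{\beta^e})_{e\ne0}\big)\le S2^{-L}.\tag{10}$$

Now let $e\ne0$, and choose $l$ with $e_l=1$. Conditionally on $\beta'_l$, the indices $\beta^e,\omega^{l,1},\dots,\omega^{l,4^L}$ are i.i.d. By (6) and symmetry,
$$\mathbb E\,H(U_{\beta^e}\mid N)\le\mathbb E\,H(U_{\beta^e}\mid N_l)\le S4^{-L}.$$
Adding these $2^L-1$ bounds to (10) gives
$$\mathbb E\,H(U_\beta\mid N)\le2S\,2^{-L}.\tag{11}$$
By (9), (11) and Markov's inequality, each bound in (8) fails with probability at most $1/3$ over the choice of $N$. Some choice therefore satisfies both. ∎

Define the compact convex set
$$\mathcal K=\big\{s:\Omega\to\mathbb R^d\ :\ \mathbb Es=0,\ \ \|s\|_2^2\le K,\ \ \|s\|_\infty\le(2^L-1)n\big\}.$$

**Lemma 5.** *There exists $s\in\mathcal K$ such that $\mathbb E_\beta\langle Z-s,\phi_\beta\rangle\le1/P$.*

*Proof.* With $N$ as in Lemma 4, let
$$a_i=\mathbb E[X_i\mid N,X_{-i}],\qquad a=\sum_ia_i.$$
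Then $\|a_i\|_\infty\le1$ and $\mathbb E[a_i\mid X_{-i}]=0$.

A distribution on $\{\pm1\}^d$ with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the uniform distribution. This follows from subadditivity of entropy and Pinsker's inequality in each coordinate. Apply it to the conditional law of $X_i$ given $(N,X_{-i})$. As $N$ is a function of $X$, we obtain
$$\sum_i\|a_i\|_2^2\le2\sum_iI(X_i;N\mid X_{-i})=2\psi(N)\le24L^2S/\delta.\tag{12}$$

*Replacing $Z$ by $a$.* Let $a_i'=\mathbb E[X_i\mid U_\beta,N,X_{-i}]$. Pinsker's inequality gives
$$\|a_i'-a_i\|_2^2\le2d\,I(X_i;U_\beta\mid N,X_{-i})\le2d\,H(U_\beta\mid N).$$
We also have $\langle X_i-a_i,U_\beta\rangle=\langle a_i'-a_i,U_\beta\rangle$, and
$$\|U_\beta\|_2\le2\sqrt P,\qquad\|X_i-a_i\|_2\le\sqrt d,\qquad\|\phi_\beta-U_\beta\|_2\le\sqrt d\,P^{-2}.$$
By the Cauchy–Schwarz and Jensen inequalities and (8),
$$\mathbb E_\beta\langle Z-a,\phi_\beta\rangle\le ndP^{-2}+2\sqrt P\cdot n\sqrt{12\,dS\,2^{-L}}\le\frac1{2P}.\tag{13}$$
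The last step uses $S\le nd=P/10$ and $2^{-L}\le P^{-6}$.

*Smoothing $a$.* We use the Efron–Stein decomposition [16, Section 8.3]. Every function on $\Omega$ is an orthogonal sum $\phi=\sum_{J\subseteq[n]}\phi^J$. Averaging over a set of variables preserves $\phi^J$ if that set is disjoint from $J$, and annihilates it otherwise.

Let $\bar A$ be the expectation, over a uniform $c\in[n]^q$, of the operator that averages over the variables listed in $c$. It does not increase $\|\cdot\|_\infty$, and it multiplies $\phi^J$ by
$$t_J=(1-|J|/n)^q.$$
Define
$$s=a-(I-\bar A)^La.$$
Then $\mathbb Es=0$, and the binomial expansion gives $\|s\|_\infty\le(2^L-1)n$.

Since $a_i^J=0$ for $i\notin J$, we have $\|a^J\|_2^2\le|J|\sum_i\|a_i^J\|_2^2$. Moreover,
$$|J|\big(1-(1-t_J)^L\big)^2\le|J|\,L\,e^{-q|J|/n}\le Ln/q\le2L^2/\delta.$$
Summing over $J$ and using (12), we get $\|s\|_2^2\le48L^4S/\delta^2=K$. Thus $s\in\mathcal K$.

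*Replacing $a$ by $s$.* Let $Y=\mathbb E_\beta A_\beta\phi_\beta$. The set $B(\beta)$ avoids $J$ with probability $t_J^L$. By Cauchy–Schwarz,
$$\|Y^J\|_2^2\le t_J^L\,\mathbb E_\beta\|\phi_\beta^J\|_2^2.$$
As $t(1-t)^2\le1/4$ on $[0,1]$,
$$\|(I-\bar A)^LY\|_2^2\le\sum_J\big(t_J(1-t_J)^2\big)^L\,\mathbb E_\beta\|\phi_\beta^J\|_2^2\le4^{-L}P.$$
By (7), $\|\mathbb E_\beta\phi_\beta-Y\|_2\le P^{-33}$. The operator $(I-\bar A)^L$ is a self-adjoint contraction, and $\|a\|_2\le n\sqrt d$. Therefore
$$\mathbb E_\beta\langle a-s,\phi_\beta\rangle=\big\langle a,(I-\bar A)^L\mathbb E_\beta\phi_\beta\big\rangle\le n\sqrt d\,\big(2^{-L}\sqrt P+P^{-33}\big)\le\frac1{2P}.$$
Adding this to (13) completes the proof. ∎

### B. Proof of Lemma 1

Let $G_\beta=\Pi A_\beta\Pi$. This operator is self-adjoint, has spectrum in $[0,1]$, and does not increase $\|\cdot\|_\infty$. For every function $v$ of $F$,
$$\Pi(I-A_\beta)v=(I-G_\beta)v.\tag{14}$$

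Let $r=P^{67}$, and let $s^*$ minimize over $\mathcal K$ the quadratic function
$$\Phi(s)=\mathbb E_\beta\big\langle Z-s,\ G_\beta^r(Z-s)\big\rangle.$$
Put $y=Z-s^*$ and $\phi_\beta=G_\beta^ry$. Each $\phi_\beta$ is a function of $F$, and
$$\|\phi_\beta\|_2^2\le\|y\|_2^2\le(\sqrt{nd}+\sqrt K)^2\le P.$$
By (14), and since $x^{2r}(1-x)\le1/r$ on $[0,1]$,
$$\|\phi_\beta-A_\beta\phi_\beta\|_2^2=\langle y,G_\beta^{2r}(I-G_\beta)y\rangle\le P/r=P^{-66}.$$
So this family is admissible.

Let $s'\in\mathcal K$ be the function that Lemma 5 provides for it. The first-order optimality condition at $s^*$ is $\mathbb E_\beta\langle s'-s^*,\phi_\beta\rangle\le0$. Hence
$$\mathbb E_\beta\|\phi_\beta\|_2^2\le\Phi(s^*)=\mathbb E_\beta\langle Z-s^*,\phi_\beta\rangle\le\mathbb E_\beta\langle Z-s',\phi_\beta\rangle\le1/P.\tag{15}$$

Finally, define
$$s=\Pi s^*,\qquad u_\beta=-(I-A_\beta)\sum_{j=0}^{r-1}G_\beta^j\,\Pi y.$$
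Properties (a) and (b) are immediate. By (14), the sum telescopes to give $\Pi u_\beta=\phi_\beta-\Pi y$. Thus $\Pi(Z+u_\beta)=s+\phi_\beta$, and (c) follows from (15). Both $\|s\|_\infty$ and $\|y\|_\infty$ are at most $2^Ln\le P^7/5$. So $\|u_\beta\|_\infty\le2rP^7/5\le P^{74}/2$, which proves (d). ∎

### C. Proof of (3) in Theorem 1

We first prove the last two terms of (3). Rescaling the data by $\sigma/\sqrt d$, we may assume that $\sigma^2=d$. The covariance of $\mathcal D_\theta$ is at most the identity, so Assumption 1 holds.

Let $\theta$ be uniform on $\{\pm\gamma\}^d$, independent of $\beta$, where
$$\gamma^2=\frac d{900KT}.$$
Let $\tau=\gamma dP^{74}$. Since $K\ge d$, $d\le P/10$ and $T\ge P^{300}$,
$$T\gamma^2\le1/900,\qquad T\tau^4\le10^{-9},\qquad\tau\le1/10.\tag{16}$$

Condition on all the coins, which are independent of $(\theta,\beta)$. Then $F_t$ is determined by $M^1,\dots,M^{t-1}$, and $\widehat w$ is determined by the transcript $(M^1,\dots,M^T)$. The faulty agents run Algorithm 1. The density (2) lies in $[1-\tau,1+\tau]$, and by Lemma 1(b) it averages to $1$ over the forged points.

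**One iteration.** Fix the past. Let $\pi$ be the law of $F_t(X)$ for uniform $X$, and let $s$ and $u_\beta$ be given by Lemma 1. The non-faulty data have density
$$\prod_{i\notin B}\prod_{j=1}^d(1+\theta_jx_{ij}).$$
This differs from $1+\theta\cdot\sum_{i\notin B}x_i$ by at most $(\gamma nd)^2\le\tau^2$. Multiplying by (2), the joint density of all $n$ points is within $3\tau^2$ of $1+\theta\cdot(Z+u_\beta)$. So the density of $M^t$ with respect to $\pi$ is
$$1+\theta\cdot\Pi(Z+u_\beta)+\varepsilon,\qquad|\varepsilon|\le3\tau^2.\tag{17}$$

Define a *reference process* in which $M^t$ instead has density
$$1+\theta\cdot s\tag{18}$$
with respect to $\pi$. This is a probability density by Lemma 1(a) and (d). Let $\mathbb P_\theta$ be the law of the reference transcript. It does not depend on $\beta$.

The densities (17) and (18) are both at least $1/2$. For any two such densities $p$ and $p'$, bounding relative entropy by the $\chi^2$-divergence gives
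$$\mathrm{KL}(p\,\|\,p')\le2\,\mathbb E_\pi(p-p')^2.\tag{19}$$

**The real process is close to the reference process.** By (19), the relative entropy of (18) with respect to (17) is at most
$$4\gamma^2d\,\|\Pi(Z+u_\beta)-s\|_2^2+36\tau^4.$$
For fixed $\theta$, apply the chain rule to the joint law of $\beta$ and the transcript. The expectations are taken under the reference process, in which the past, and hence $F_t$, is independent of $\beta$. Lemma 1(c) therefore applies in every iteration. By (16), the total relative entropy is at most
$$T\big(4\gamma^2d/P+36\tau^4\big)\le1/1800.$$
By Pinsker's inequality, the real transcript, averaged over $\beta$, is within total variation distance $1/60$ of $\mathbb P_\theta$.

**The reference process reveals little.** We use Assouad's method [17]. Let $\theta^{(j)}$ be $\theta$ with its $j$-th sign reversed. Write $s_{t,j}$ for the $j$-th coordinate of the function $s$ used in iteration $t$. By the chain rule, (19) and Lemma 1(a),
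$$\sum_{j=1}^d\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(j)}})\le8\gamma^2\sum_{t=1}^T\mathbb E_{\mathbb P_\theta}\sum_{j=1}^d\|s_{t,j}\|_2^2\le8\gamma^2TK=\frac{8d}{900}.$$
By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^{(j)}}$, averaged over $j$, is at most $1/15$.

Let $\Delta$ be the fraction of coordinates $j$ with $\widehat w_j\theta_j\le0$. Pairing $\theta$ with $\theta^{(j)}$ shows that $\mathbb E\Delta\ge\frac12(1-\frac1{15})=\frac7{15}$ in the reference process. In the real process, therefore,
$$\mathbb E\Delta\ge\frac7{15}-\frac1{60}=0.45.$$
As $\Delta\le1$, we have $\Delta\ge1/10$ with probability greater than $1/3$. On this event,
$$\|\widehat w-\theta\|^2\ge\frac{\gamma^2d}{10}=\frac{\sigma^2d}{9000KT}.$$
After averaging over the coins, some fixed pair $(\theta,\beta)$ attains this probability. Substituting $K$ from (1) gives the last two terms of (3).

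**The first term.** This is a standard two-point argument, included for completeness. Let $p=\delta/(3T)$. Let $\mathcal D^{(0)}$ be the point mass at $0$. Let $\mathcal D^{(1)}$ equal a fixed vector of length $\sigma_{\rm op}/\sqrt p$ with probability $p$, and $0$ otherwise. Both satisfy Assumption 1, and their means are $\sigma_{\rm op}\sqrt p$ apart.

Under $\mathcal D^{(0)}$, the adversary draws in advance all the data of a fault-free execution under $\mathcal D^{(1)}$. If at most $f$ agents receive a nonzero point, it corrupts them and replays their data. By Markov's inequality, this fails with probability at most $npT/f=1/3$. The two executions are thus within total variation distance $1/3$. In one of them, with probability at least $1/3$, the squared error is at least $\sigma_{\rm op}^2p/4=\delta\sigma_{\rm op}^2/(12T)$. ∎

## VI. Appendix: Proof of Theorem 2

We use the following consequence of the matrix Chernoff inequality [18]. Consider independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$, whose expected sum has norm at most $\Gamma/6$. Then their sum has norm at most $\Gamma$, except with probability $d\,2^{-\Gamma/\rho}$. Set
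$$\rho=\frac{2\sigma^2}{\alpha k},\qquad\Gamma=\frac{6m\sigma_{\rm op}^2}k+\rho\log_2(100dE).$$

We first analyze Algorithm 2 without truncating $w$ or the sums of non-faulty members. The faulty set is fixed before the committee is drawn. By Hoeffding's inequality, at most $(\delta+\alpha)m$ members are faulty, except with probability $e^{-2\alpha^2m}$.

**One epoch.** Condition on the past, and let $g=\nabla Q(w)$. For a non-faulty member $i$, let $\xi_i$ be its unrounded average gradient minus $g$. These vectors are independent, with $\mathbb E\|\xi_i\|^2\le\sigma^2/k$ and $\mathbb E\xi_i\xi_i^\top\preceq(\sigma_{\rm op}^2/k)I$.

Call a non-faulty member *good* if $\|\xi_i\|^2\le\rho$. Each fails to be good with probability at most $\alpha/2$. So, except with probability $e^{-\alpha^2m/2}$, the number of good members is at least
$$(1-\delta-2\alpha)m=(1/2+\alpha)m.$$
Apply the matrix Chernoff inequality to the matrices $\xi_i\xi_i^\top\mathbf 1\{i\text{ is good}\}$. Except with probability $1/(100E)$, their sum has norm at most $\Gamma$. Rounding moves each average by at most $\sigma/\sqrt{mT}\le\sqrt{\Gamma/m}$. Hence, for every unit vector $v$,
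$$\sum_{i\text{ good}}\big(v\cdot(h_i-g)\big)^2\le4\Gamma.\tag{20}$$

Centering a set at its own mean can only reduce such a sum. The set $G$ chosen in Step S2 therefore satisfies
$$\sum_{i\in G}\big(v\cdot(h_i-\bar h_G)\big)^2\le4\Gamma.\tag{21}$$
It also contains at least $2\alpha m$ good members. Take $v$ parallel to $\bar h_G-g$, and sum over these members. By (20) and (21),
$$2\alpha m\,\|\bar h_G-g\|^2\le16\Gamma.$$

The map $w\mapsto w-\nabla Q(w)/\mu$ is $(1-1/\kappa)$-Lipschitz and fixes $w^*$. Including the rounding of $w$, the new estimate $w^+$ satisfies
$$\|w^+-w^*\|\le(1-1/\kappa)\|w-w^*\|+\eta/\mu,\qquad\eta=4\sqrt{\Gamma/(\alpha m)}.\tag{22}$$

**All epochs.** Iterating (22) $E$ times gives
$$\|\widehat w-w^*\|\le R/V+\eta/\lambda\le2\eta/\lambda.$$
Since $k\ge T/(4\kappa b)$ and $\log_2(100dE)=O(b)$, this is (4).

It remains to check truncation. By (22), all iterates lie within $R+\eta/\lambda$ of $w^*$, and $\eta\le C\sigma\sqrt b$. By Chebyshev's inequality, with probability at least $0.99$, every non-faulty stochastic gradient is within $10\sigma\sqrt{nT}$ of its mean. On these events, the integers that represent $w$ and the non-faulty sums have magnitude at most $CV^4$, so truncation does not alter them.

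The total failure probability is at most
$$e^{-2\alpha^2m}+Ee^{-\alpha^2m/2}+0.02,$$
which is at most $1/10$ when $m\ge C\ln(2E)$. ∎
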